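# Which Solution Does a Penalized Dynamical Equilibrium System Select? A Hidden Third-Level Ky Fan Minimax Inequality

Claude

*Autonomous unpublished manuscript*

**Abstract.** When a bilevel Ky Fan minimax inequality has many solutions, we ask how the one reached by the penalized dynamical equilibrium system depends on the penalization function $\beta$. We assume that $\beta$ increases to infinity, that the upper level is given by a monotone operator which is Lipschitz on bounded sets, and that the lower-level resolvent has an expansion of order $\lambda^{-\alpha}$ at infinity. The last condition is automatic for a semialgebraic lower level in finite dimension. We construct an explicit monotone bifunction $h$ on the bilevel solution set. If the starting point is a solution, or is carried to one by the flows of the two levels, then in the limit of large penalization the selected solution is obtained by running the flow of $h$ for the time $\tau=\int_0^\infty\beta^{-\alpha}dt$, provided this time is finite. When $\tau=+\infty$, the weak cluster points of weighted averages of a bounded trajectory solve a third-level problem governed by $h$. For distance penalties, this problem is to find a solution with the smallest Lagrange multiplier. Bilinear saddle constraints are also covered.

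*Keywords:* Bilevel Ky Fan minimax inequality, penalization, selection, equilibrium Brézis-Haraux transform, singular limit.

*2020 Mathematics Subject Classification:* 34G25, 47H05, 47J20, 37N40.

## 1. Introduction

Let $K$ be a nonempty closed convex subset of a real Hilbert space $H$, and let $f,g\colon K\times K\to\mathbb R$ be monotone equilibrium bifunctions. Write $S_f$ for the set of $x\in K$ such that $f(x,y)\ge0$ for all $y\in K$. Chbani, Mazgouri and Riahi [12] approach the bilevel problem

$$\text{(BFMI)}\qquad \text{find }\bar x\in S_f\text{ such that }g(\bar x,y)\ge0,\quad\forall y\in S_f,\tag{1}$$

whose solution set $S$ is supposed nonempty, through the system

$$\text{(EDES)}\qquad \beta(t)f(x(t),y)+g(x(t),y)+\langle\dot x(t),y-x(t)\rangle\ge0,\quad\forall y\in K.\tag{2}$$

In terms of the equilibrium Brézis-Haraux transform $\mathcal G_f(x,p)=\sup_{y\in K}\{f(y,x)+\langle p,y-x\rangle\}$, their key hypothesis reads

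$$\int_0^{+\infty}\mathcal G_{\beta(t)f}(u,p)\,dt<+\infty,\qquad\forall u\in S_f,\ \forall p\in N_{S_f}(u).\tag{3}$$

It yields weak convergence in average to some point of $S$, but the proof does not locate this point. In their third numerical example, they report that changing $\beta$ changes the limit. Our question is: *by what law does the penalization function determine the selected solution?*

Condition (3) goes back to Attouch and Czarnecki [4], see also [2], and remains the basis of recent convergence theorems for hierarchical problems [8, 9]. In those theorems the limit is again an unspecified solution. Limits have been identified by adding a Tikhonov term [13, 19], and, for minimization problems, by viscosity selection and attraction to a central path [1, 2, 3]. The closest dynamical antecedents of our answer are linear: Kurtz's second-order limit theorem for perturbed semigroups [17], and the overdamped oscillator, whose decay is governed by $\int dt/\beta$ when the damping $\beta$ increases (see [16]). We know of no earlier law of this kind for (2).

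We take $g(x,y)=\langle Ax,y-x\rangle$, with $A$ monotone and Lipschitz on bounded sets, and we let $\beta$ increase to infinity. We assume that, for some $\alpha>0$, the resolvent $J^f_\lambda$ of $f$ admits the limit

$$e(u):=\lim_{\lambda\to+\infty}\lambda^\alpha\big(u-J_\lambda^f(u-Au)\big),\qquad u\in S.\tag{4}$$

The answer then involves one bifunction on $S\times S$ and one number:

$$h(u,y):=\langle e(u),\,y+Ay-u-Au\rangle,\qquad \tau(\beta):=\int_0^{+\infty}\beta(t)^{-\alpha}dt.\tag{5}$$

We show that $h$ is monotone and generates a semigroup $T_h$ on $S$. If $\tau(\beta)<+\infty$, the trajectory issued from $x_0$ has a weak ergodic limit $\bar x(\beta,x_0)$. Our main result, Theorem 4.5, gives the strong convergence

$$\bar x(\beta_n,x_0)\longrightarrow T_h(\tau)Rx_0\qquad\text{when }\beta_n(0)\to+\infty\text{ and }\tau(\beta_n)\to\tau<+\infty .\tag{6}$$

Here $Rx_0$ is the point, assumed to exist, reached from $x_0$ by following the flow of $f$ and then the flow of $g$ on $S_f$. Thus large penalization functions act on the selected solution only through $\tau(\beta)$.

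When $\tau(\beta)=+\infty$, bounded trajectories solve, in a weighted ergodic sense, a third-level inequality for $h$ which does not appear in (1) (Theorem 4.7). For the penalty $\frac12\operatorname{dist}(\cdot,C)^2$ with $C\ne H$, this regime is exactly the failure of (3), and the third level consists in minimizing $\|Au\|$ over $S$. This function is constant on $S$ when $A$ is a gradient, so the effect cannot be seen in the corresponding minimization problems.

Section 2 fixes the setting and Section 3 studies $h$. Section 4 contains the selection theorems. Section 5 treats distance penalties, saddle constraints and four examples.

## 2. Preliminaries

As in [12], the bifunction $f$ satisfies:

- $(H_1)$ $f(x,x)=0$ for all $x\in K$;
- $(H_2)$ $f(x,y)+f(y,x)\le0$ for all $x,y\in K$;
- $(H_3)$ $f(\cdot,y)$ is upper hemicontinuous for all $y\in K$;
- $(H_4)$ $f(x,\cdot)$ is convex and lower semicontinuous for all $x\in K$.

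The operator $A^fx=\{\eta: f(x,y)\ge\langle\eta,y-x\rangle,\ \forall y\in K\}$, $x\in K$, is then maximal monotone, its zero set is $S_f$, and $J_\lambda^f=(I+\lambda A^f)^{-1}$; see [12, Section 2]. Throughout the paper, $S\neq\emptyset$ and:

- $(H_5)$ $g(x,y)=\langle Ax,y-x\rangle$, where $A\colon H\to H$ is monotone and Lipschitz on bounded sets;
- $(H_6)$ for some $\alpha>0$, the limit (4) exists in norm for every $u\in S$.

**Remark 2.1.** Suppose that $g$ satisfies $(H_1)$ and $(H_4)$, and that the derivative of $g(x,\cdot)$ at $x$ in the direction $y-x$ is $\langle Ax,y-x\rangle$. Replacing $y$ by $x+\theta(y-x)$ and letting $\theta\downarrow0$ shows that (1) and (2) have the same solutions as under $(H_5)$. In particular $g(x,y)=\varphi(y)-\varphi(x)$ is allowed, with $A=\nabla\varphi$.

We call $\beta\colon[0,+\infty)\to[1,+\infty)$ *admissible* if it is nondecreasing, locally absolutely continuous and unbounded. All penalization functions below are admissible, and we put $s_\beta(t)=\int_0^t\beta^{-\alpha}$.

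A *trajectory* is a locally absolutely continuous solution of (2), that is, of $-\dot x-Ax\in\beta A^fx$ almost everywhere. By monotonicity it is determined by $x(0)$, and

$$\frac{d}{dt}\frac12\|x-y\|^2+\langle Ax+\beta\eta,\,x-y\rangle\le0\quad\text{a.e.},\qquad\forall(y,\eta)\in A^f.\tag{7}$$

As in [2], our statements concern given trajectories and we do not discuss their existence.

We use the following classical facts from [10, Chapters II and III].

- The operators $A$ and $A+N_{S_f}$ are maximal monotone.
- A monotone operator whose domain lies in a closed convex set has a maximal monotone extension whose domain lies in that set.
- A maximal monotone operator $Q$ generates a semigroup of nonexpansive maps on $\overline{\operatorname{dom}Q}$, whose rest points are the zeros of $Q$. An orbit $z$ issued from $\operatorname{dom}Q$ is Lipschitz and satisfies $-\dot z\in Qz$ a.e.

Let $T_f$ and $T_g$ be the semigroups generated by $A^f$ and $A+N_{S_f}$. We set

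$$Rx_0:=\lim_{t\to+\infty}T_g(t)\Big(\lim_{t'\to+\infty}T_f(t')x_0\Big)\in S$$

whenever both limits exist in norm. Clearly $Rx_0=x_0$ for $x_0\in S$. In finite dimension, $Rx_0$ always exists if the two generators are demipositive, for instance if they are subdifferentials [11].

## 3. The hidden bifunction

The first lemma is a form of the known convexity of the Kuhn-Tucker set, see [14].

**Lemma 3.1.** *The set $S$ is closed and convex, and there is a bounded linear operator $\Lambda$ on $H$ such that*

$$\langle Au,u'-u\rangle=0\quad\text{and}\quad Au'-Au=\Lambda(u'-u),\qquad\forall u,u'\in S.$$

*Proof.* The set $S$ is the zero set of $A+N_{S_f}$, hence closed and convex. The numbers $\langle Au,u'-u\rangle$ and $\langle Au',u-u'\rangle$ are nonnegative and have a nonpositive sum, so both vanish.

Put $u_\theta=(1-\theta)u+\theta u'$ and $a_\theta=(1-\theta)Au+\theta Au'$. Since $\langle Au-Au',u-u'\rangle=0$, for all $y\in H$ we have

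$$\langle Ay-a_\theta,y-u_\theta\rangle=(1-\theta)\langle Ay-Au,y-u\rangle+\theta\langle Ay-Au',y-u'\rangle\ge0.$$

Maximality gives $a_\theta=Au_\theta$. So $A$ is affine on $S$, and its linear part $\Lambda$ is defined on the subspace $\mathbb R_+(S-S)$.

Fix $u_0\in S$. Each vector of this subspace is a multiple of a difference of two points of $S$ lying within distance $1$ of $u_0$. Hence $\Lambda$ is bounded by $(H_5)$, and it extends to $H$. □

Write $e_\lambda(u)=u-J_\lambda^f(u-Au)$, so that

$$e_\lambda(u)-Au\in\lambda A^f\big(u-e_\lambda(u)\big).\tag{8}$$

The bifunction $h$ may fail $(H_3)$, as Example 5.4 shows. We therefore define its operator through its Brézis-Haraux transform, the supremum being taken over $S$.

**Proposition 3.2.** *The bifunction $h$ satisfies $(H_1)$, $(H_2)$ and $(H_4)$ on $S$, and*

$$M:=\{(z,\xi)\in S\times H:\ \mathcal G_h(z,\xi)=0\}$$

*is a maximal monotone operator with domain $S$.*

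*Proof.* By Lemma 3.1, $h(u,y)=\langle Du,y-u\rangle$ with $Du=(I+\Lambda)^*e(u)$. This gives $(H_1)$ and $(H_4)$. For $u,u'\in S$, the monotonicity of $A^f$, (8) and Lemma 3.1 give

$$\langle e_\lambda(u)-e_\lambda(u'),\,u+Au-u'-Au'\rangle\ge\|e_\lambda(u)-e_\lambda(u')\|^2\ge0.$$

Multiplying by $\lambda^\alpha$ and passing to the limit, we obtain $(H_2)$. Thus $D$ is monotone.

For $z\in S$, we have $(z,\xi)\in M$ if and only if

$$\langle\xi-Du,z-u\rangle\ge0,\qquad\forall u\in S.\tag{9}$$

Writing (9) for two pairs $(z_i,\xi_i)\in M$ at $u=(z_1+z_2)/2$ and adding, we see that $M$ is monotone. Now $D$ has a maximal monotone extension with domain $S$. By (9), any such extension is contained in $M$, and so equals $M$. □

**Definition 3.3.** We denote by $T_h$ the semigroup generated by $M$ on $S$. Its set of rest points $S_h$ is the solution set of the Minty inequality

$$\text{(HFMI)}\qquad\text{find }z\in S\text{ such that }h(u,z)\le0,\quad\forall u\in S.$$

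If $e$ is continuous, Minty's lemma gives $M=A^h$. In that case (HFMI) is equivalent to the Ky Fan inequality $h(z,y)\ge0$ for all $y\in S$.

**Proposition 3.4.** *If $\dim H<+\infty$ and $K$, $f$ are semialgebraic, then $(H_6)$ follows from the other assumptions.*

*Proof.* The map $(y,\lambda)\mapsto P_{S_f}y-J_\lambda^fy$ is semialgebraic and tends to $0$ as $\lambda\to+\infty$ [6, Chapter 23]. For fixed $y$, each coordinate either vanishes for large $\lambda$ or is equivalent to $c\lambda^{-q}$ with $c\neq0$ and $q>0$. Only finitely many exponents $q$ occur as $y$ varies [18, Proposition 5.2]. Since $P_{S_f}(u-Au)=u$ on $S$, it suffices to take for $\alpha$ the least exponent occurring at the points $y=u-Au$, $u\in S$, or any $\alpha>0$ if none occurs. □

Assumption $(H_6)$ says nothing about the variation of $\lambda\mapsto e_\lambda(u)$, but monotonicity supplies the bound we need.

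**Lemma 3.5.** *For $u\in S$, the curve $\lambda\mapsto e_\lambda=e_\lambda(u)$ is locally Lipschitz, and there is $c=c(u)$ such that*

$$\|e_\lambda\|\le c\lambda^{-\alpha},\qquad\int_\lambda^{+\infty}\|e_\mu'\|\,d\mu\le c\lambda^{-\alpha/2},\qquad\forall\lambda\ge1.$$

*Proof.* Put $w_\lambda=e_\lambda-Au$. By (8), $\langle w_\lambda/\lambda-w_\mu/\mu,\,w_\lambda-w_\mu\rangle\le0$, that is,

$$\mu\|w_\lambda-w_\mu\|^2\le(\lambda-\mu)\langle w_\mu,w_\lambda-w_\mu\rangle .$$

Hence $w$ is locally Lipschitz, and the first bound follows from $(H_6)$. Moreover $\mu\|w_\mu'\|^2\le\langle w_\mu,w_\mu'\rangle$ a.e., so

$$\int_\lambda^{+\infty}\mu\|w_\mu'\|^2d\mu\le\tfrac12\big(\|Au\|^2-\|e_\lambda-Au\|^2\big)\le\|Au\|\,\|e_\lambda\|.$$

The Cauchy-Schwarz inequality gives $\int_\lambda^{2\lambda}\|w'_\mu\|d\mu\le(\ln2\,\|Au\|\,\|e_\lambda\|)^{1/2}$. Summing over the intervals $[2^k\lambda,2^{k+1}\lambda]$ ends the proof. □

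## 4. Selection of the limit

### 4.1. Three lemmas

We test (2) at the moving point $u-e_{\beta(t)}(u)$, in the spirit of the perturbed test function method [15, 17].

**Lemma 4.1.** *Let $x$ be a trajectory, $u\in S$ and $\varepsilon(t)=e_{\beta(t)}(u)$. Then, almost everywhere,*

$$\frac d{dt}\frac12\|x-u\|^2+\langle\dot x,\varepsilon\rangle+\langle\varepsilon,\,x+Ax-u-Au\rangle\le0.\tag{10}$$

*Moreover, there is $c=c(u)$, independent of $x$ and $\beta$, such that for $a\le b$*

$$\|x(b)-u\|\le\|x(a)-u\|+c\Big(\int_a^b\beta^{-\alpha}dt+\beta(a)^{-\alpha/2}\Big),\tag{11}$$

$$\Big|\int_a^b\langle\dot x,\varepsilon\rangle dt\Big|\le c\,\beta(a)^{-\alpha/2}\sup_{[a,b]}\|x\|.\tag{12}$$

*Proof.* Put $v=u-\varepsilon$. By (8) and the monotonicity of $A^f$,

$$\langle\dot x+Ax-Au+\varepsilon,\,x-v\rangle\le0.$$

Expanding, and dropping the nonnegative terms $\langle Ax-Au,x-u\rangle$ and $\|\varepsilon\|^2$, gives (10).

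In the same inequality we may replace $Ax$ by $Av$. Since $v$ stays in a ball depending only on $u$, we get

$$\frac d{dt}\frac12\|x-v\|^2\le\big(c\|\varepsilon\|+\|\dot\varepsilon\|\big)\|x-v\|.$$

As $\beta$ is nondecreasing, Lemma 3.5 gives $\|\varepsilon\|\le c\beta^{-\alpha}$ and $\int_a^b\|\dot\varepsilon\|\le c\beta(a)^{-\alpha/2}$. Integration yields (11), and an integration by parts yields (12). □

In (10), the point $x(t)$ need not be close to $S$. The next lemma replaces it by an average, at which $h$ can be evaluated.

**Lemma 4.2.** *Let $x_n$ be trajectories for $\beta_n$, uniformly bounded on intervals $[a_n,b_n]$ with $a_n<b_n$ and $\beta_n(a_n)\to+\infty$. Fix $\kappa\in\{0,\alpha\}$ and set*

$$\rho_n=\beta_n^{-\kappa},\qquad W_n=\int_{a_n}^{b_n}\rho_n,\qquad[\phi]_n=\frac1{W_n}\int_{a_n}^{b_n}\phi\,\rho_n,\qquad\delta_n=\frac{\rho_n(a_n)}{W_n}.$$

*Suppose that $[x_n]_n\rightharpoonup\bar x$.*

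(i) *If $(\delta_n)$ is bounded, then $\bar x\in S_f$.*

(ii) *If $\delta_n\to0$, then $\bar x\in S$ and $[Ax_n]_n\rightharpoonup A\bar x$.*

(iii) *If $\delta_n\to0$ and $\kappa=\alpha$, then for every $u\in S$*

$$\tfrac12\|x_n(b_n)-u\|^2-\tfrac12\|x_n(a_n)-u\|^2+W_n\big(h(u,\bar x)+o(1)\big)\le o(1).$$

*Proof.* If $\rho,k\ge0$ are absolutely continuous and $\rho$ is nonincreasing, then $-\int_a^b\rho\dot k\le\rho(a)k(a)$. We use this with $k=\frac12\|x_n-y\|^2$.

(i) Multiplying (7) by $\rho_n/\beta_n$ and integrating gives

$$\langle\eta,[x_n]_n-y\rangle\le c(1+\delta_n)/\beta_n(a_n).$$

So $\langle\eta,\bar x-y\rangle\le0$ for all $(y,\eta)\in A^f$, and $0\in A^f\bar x$ by maximality.

(ii) Consider any subsequence along which $[Ax_n]_n\rightharpoonup\bar a$ and $[\langle Ax_n,x_n\rangle]_n\to\mu$. From (7) with $\eta=0$, and from the monotonicity of $A$, we obtain respectively

$$\mu\le\langle\bar a,y\rangle\quad\forall y\in S_f,\qquad\qquad\mu-\langle\bar a,y\rangle-\langle Ay,\bar x-y\rangle\ge0\quad\forall y\in H.$$

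Taking $y=\bar x$ in both gives $\mu=\langle\bar a,\bar x\rangle$. The second inequality and maximality then give $\bar a=A\bar x$, and the first says that $\bar x\in S$.

(iii) Integrate (10). Use (12), assertion (ii), and the uniform convergence of $\beta_n^\alpha e_{\beta_n}(u)$ to $e(u)$ on $[a_n,b_n]$. □

The last lemma is an asymptotic version of Bénilan's uniqueness argument for integral solutions [7]. It requires no compactness.

**Lemma 4.3.** *Let $Q$ be maximal monotone, with semigroup $T$. Let $X_n\colon[0,\ell_n]\to H$ be continuous and uniformly bounded, with $(\ell_n)$ bounded and $X_n(0)\to z_0\in\overline{\operatorname{dom}Q}$. Suppose that, for all $(u,\xi)\in Q$ and all choices of $0\le a_n\le b_n\le\ell_n$,*

$$\limsup_{n}\Big\{\tfrac12\|X_n(b_n)-u\|^2-\tfrac12\|X_n(a_n)-u\|^2+\int_{a_n}^{b_n}\langle\xi,X_n-u\rangle ds\Big\}\le0.\tag{13}$$

*Then $\|X_n(\ell_n)-T(\ell_n)z_0\|\to0$.*

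*Proof.* Take $z_1\in\operatorname{dom}Q$, and put $z(\sigma)=T(\sigma)z_1$ and $\Phi_n(s,\sigma)=\frac12\|X_n(s)-z(\sigma)\|^2$. Fix $\delta>0$. For $\sigma\in[0,\ell_n+\delta]$, let $a=\max(\sigma-\delta,0)$, $b=\min(\sigma,\ell_n)$ and

$$\Delta_n(\sigma)=\Phi_n(b,\sigma)-\Phi_n(a,\sigma)+\int_a^b\partial_\sigma\Phi_n(s,\sigma)\,ds.$$

Put $\Delta_n(\sigma)=0$ for larger $\sigma$. These functions are uniformly bounded and supported in a fixed interval. By (13) at $(z(\sigma),-\dot z(\sigma))\in Q$, we have $\limsup_n\Delta_n(\sigma)\le0$ for a.e. $\sigma$. On the other hand, Fubini's theorem gives

$$\int\Delta_n(\sigma)\,d\sigma=\int_0^\delta\big(\Phi_n(\ell_n,\ell_n+\sigma)-\Phi_n(0,\sigma)\big)d\sigma .$$

The $\Phi_n$ are uniformly Lipschitz in $\sigma$, so Fatou's lemma yields $\limsup_n\big(\Phi_n(\ell_n,\ell_n)-\Phi_n(0,0)\big)\le c\delta$. Letting $\delta\to0$, we get

$$\limsup_n\|X_n(\ell_n)-T(\ell_n)z_1\|\le\|z_0-z_1\|.$$

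It remains to let $z_1\to z_0$. □

### 4.2. Fast penalization

We first check that there is a selected solution.

**Proposition 4.4.** *If $\tau(\beta)<+\infty$, then for every trajectory $x$ the average $\frac1t\int_0^tx$ converges weakly to a point $\bar x(\beta,x(0))\in S$.*

*Proof.* By (11), $x$ is bounded and $\|x(t)-u\|$ converges for each $u\in S$. Lemma 4.2(ii), with $\kappa=0$ on intervals $[\sqrt{t_n},t_n]$, shows that the weak cluster points of the averages lie in $S$. These are the two hypotheses of the Opial-Passty lemma [12, Lemma 4.2]. □

**Theorem 4.5.** *Assume $(H_1)$–$(H_6)$. Let $x_n$ be trajectories for admissible functions $\beta_n$, with $\beta_n(0)\to+\infty$ and $x_n(0)\to x_0$. Suppose that $Rx_0$ exists, and let $\tau\in[0,+\infty)$.*

(1) *If $t_n\to+\infty$ and $s_{\beta_n}(t_n)\to\tau$, then $x_n(t_n)\to T_h(\tau)Rx_0$ strongly.*

(2) *If $\tau(\beta_n)\to\tau$, then $\bar x(\beta_n,x_n(0))\to T_h(\tau)Rx_0$ strongly.*

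*Proof.* In case (1), the $x_n$ are uniformly bounded on $[0,t_n]$ by (11). We apply Lemma 4.3 on three successive time scales.

**Step 1.** Let $X_n$ be $x_n$ reparametrized by $\sigma=\int_0^t\beta_n$, with $\sigma\in[0,N]$. By (7), for $(u,\xi)\in A^f$,

$$\frac d{d\sigma}\frac12\|X_n-u\|^2+\langle\xi,X_n-u\rangle\le\frac c{\beta_n(0)}.$$

Hence $X_n(N)\to T_f(N)x_0$. The corresponding time $t$ is at most $N/\beta_n(0)$. Letting $N=N_n$ grow slowly enough, we find $t_n'\to0$ such that

$$x_n(t_n')\to y_0:=\lim_{t\to+\infty}T_f(t)x_0\in S_f.$$

**Step 2.** Now let $X_n(s)=x_n(t_n'+s)$, $s\in[0,N]$. For $u\in S_f$ and $p\in N_{S_f}(u)$, (7) and the monotonicity of $A$ give

$$\frac d{ds}\frac12\|X_n-u\|^2+\langle Au+p,X_n-u\rangle\le\langle p,X_n-u\rangle.$$

The integral of the right-hand side over $[a_n,b_n]\subset[0,N]$ has a nonpositive upper limit. This is clear along subsequences where $b_n-a_n\to0$. Along those where $b_n-a_n$ has a positive limit, it follows from Lemma 4.2(i) with $\kappa=0$.

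Therefore $x_n(t_n'+N)\to T_g(N)y_0$. A second diagonal choice gives $t_n''\le t_n$ with

$$x_n(t_n'')\to Rx_0,\qquad s_{\beta_n}(t_n'')\le t_n''\,\beta_n(0)^{-\alpha}\to0.$$

**Step 3.** Finally, let $X_n$ be the restriction of $x_n$ to $[t_n'',t_n]$, reparametrized by $s=s_{\beta_n}(t)-s_{\beta_n}(t_n'')\in[0,\ell_n]$. Then $\ell_n\to\tau$, and it suffices to verify (13) for $(u,\xi)\in M$.

Pass to a subsequence realizing the upper limit, along which $b_n-a_n\to W$. If $W=0$, then (13) follows from (11). If $W>0$, we may assume that the means of $X_n$ over $[a_n,b_n]$ converge weakly to some $\bar x$. Lemma 4.2 applies on the corresponding $t$-intervals with $\kappa=\alpha$, because $\delta_n\le\beta_n(0)^{-\alpha}/(b_n-a_n)\to0$. Thus $\bar x\in S$.

For $0<\theta<1$, put $u_\theta=u+\theta(\bar x-u)\in S$. By (9),

$$h(u_\theta,\bar x)=(1-\theta)\langle Du_\theta,\bar x-u\rangle\ge(1-\theta)\langle\xi,\bar x-u\rangle.$$

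Lemma 4.2(iii) at the point $u_\theta$ then gives

$$\limsup_n\Big\{\tfrac12\|X_n(b_n)-u\|^2-\tfrac12\|X_n(a_n)-u\|^2\Big\}\le-(1-\theta)W\langle\xi,\bar x-u\rangle+c\theta .$$

The integral in (13) tends to $W\langle\xi,\bar x-u\rangle$. Letting $\theta\to0$ proves (13), and hence assertion (1).

**Step 4.** In case (2), choose $t_n^0\ge n$ such that $\tau(\beta_n)-s_{\beta_n}(t_n^0)\le1/n$. Assertion (1) applies to every sequence $t_n\ge t_n^0$, so

$$\sup_{t\ge t_n^0}\|x_n(t)-T_h(\tau)Rx_0\|\to0.$$

Since $\bar x(\beta_n,x_n(0))$ lies in the closed convex hull of $x_n([t_n^0,+\infty))$, assertion (2) follows. □

**Remark 4.6.** Every value $\tau\ge0$ arises from admissible functions, for instance $\beta_n(t)^\alpha=n\exp(t/(n\tau+1))$. The limit (6) is independent of $\tau$ if and only if $Rx_0$ solves (HFMI).

### 4.3. Slow penalization

When $\tau(\beta)=+\infty$, a single trajectory has enough time to solve the hidden problem.

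**Theorem 4.7.** *Assume $(H_1)$–$(H_6)$. Let $\beta$ be admissible with $\tau(\beta)=+\infty$, and let $x$ be a bounded trajectory.*

(1) *The set $S_h$ is nonempty and contains every weak sequential cluster point, as $t\to+\infty$, of*

$$\frac1{s_\beta(t)}\int_0^tx(t')\,\beta(t')^{-\alpha}dt'.$$

(2) *If the range of $x$ is relatively compact and all orbits of $T_f$, $T_g$ and $T_h$ converge strongly, then $\operatorname{dist}(x(t),S_h)\to0$.*

*Proof.* (1) Suppose that the averages converge weakly to $\bar x$ along $b_n\to+\infty$. Such sequences exist because $x$ is bounded. Define $a_n$ by $s_\beta(a_n)=s_\beta(b_n)^{1/2}$. The weighted averages over $[a_n,b_n]$ have the same weak limit, and $W_n\to+\infty$. By Lemma 4.2, $\bar x\in S$. Dividing (iii) by $W_n$ gives $h(u,\bar x)\le0$ for all $u\in S$.

(2) Let $\omega$ be the compact set of cluster points of $x$. Fix $\tau>0$ and $y=\lim x(t_n)\in\omega$. Define $t_n'\to+\infty$ by $s_\beta(t_n)-s_\beta(t_n')=\tau$. Along a subsequence, $x(t_n')\to y'\in\omega$.

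Since $t_n-t_n'\ge\tau\beta(t_n')^\alpha\to+\infty$, Theorem 4.5(1) applies to the shifts $x(t_n'+\cdot)$ and gives $y=T_h(\tau)Ry'$. Hence $\omega\subset S$, so $Ry'=y'$, and

$$\omega\subset T_h(\tau)\omega\qquad\text{for every }\tau>0.$$

The $1$-Lipschitz functions $\operatorname{dist}(T_h(\tau)\,\cdot\,,S_h)$ tend to $0$ pointwise as $\tau\to+\infty$, hence uniformly on $\omega$. Therefore $\omega\subset S_h$. □

If (HFMI) has a unique solution, the limits in Theorem 4.7 depend neither on the starting point nor on $\beta$.

## 5. Applications

### 5.1. Distance penalties in the lower-level problem

Let $K=H$, let $C\ne H$ be nonempty, closed and convex, and take

$$f(x,y)=\psi(y)-\psi(x),\qquad\psi=\tfrac1r\operatorname{dist}(\cdot,C)^r,\qquad r>1,\quad r'=\tfrac r{r-1}.$$

For $u\in S$, the vector $-Au\in N_C(u)$ is the Lagrange multiplier of the constraint $u\in C$.

**Proposition 5.1.** *Condition $(H_6)$ holds with $\alpha=r'-1$, and $T_h$ is the subgradient flow on $S$ of the convex function*

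$$m(u)=\tfrac1{r'}\|Au\|^{r'}.$$

*In particular $S_h=\operatorname{argmin}_{u\in S}\|Au\|$. Condition (3) is equivalent to $\tau(\beta)<+\infty$.*

*Proof.* If $Au=0$, then $e_\lambda(u)=0$. Otherwise $e_\lambda(u)=\delta Au/\|Au\|$, where $\delta>0$ solves $\delta+\lambda\delta^{r-1}=\|Au\|$. So $e(u)=\|Au\|^{r'-2}Au$, which is continuous.

By Lemma 3.1, $m$ is convex on $S$ and $h(u,y)=\langle e(u),Ay-Au\rangle=m'(u;y-u)$. Hence $M=\partial(m+\delta_S)$.

Finally, $\psi^*=\sigma_C+\frac1{r'}\|\cdot\|^{r'}$, so $\mathcal G_{\beta f}(u,p)=\frac1{r'}\beta^{-\alpha}\|p\|^{r'}$ for $p\in N_C(u)$. □

Note that $\beta^{-\alpha}m(u)=\mathcal G_{\beta f}(u,-Au)$. The integrand of (3), which enters [12] as an error bound, is thus the potential driving the motion along $S$. If $A=\nabla\varphi$, then all points of $S$ minimize $\varphi-\langle Au,\cdot\rangle$ for each $u\in S$. In that case $A$ is constant on $S$ and $h=0$.

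For the quadratic penalty in finite dimension, we can use ordinary averages and dispense with any assumption on $T_g$.

**Theorem 5.2.** *Let $\dim H<+\infty$, $r=2$ and $\int_0^{+\infty}dt/\beta=+\infty$. Let $x$ be a bounded trajectory; boundedness is automatic if $C$ is bounded. Then $-A$ takes a single value $p$ on $S_h\neq\emptyset$. Let $\Omega$ be the set of initial values of the solutions of*

$$\dot y+Ay+p=0,\qquad p\in N_C(y(t))\quad\forall t\ge0.\tag{14}$$

*Then*

$$\operatorname{dist}(x(t),\Omega)\to0\qquad\text{and}\qquad\operatorname{dist}\Big(\frac1t\int_0^tx,\ \operatorname*{argmin}_{u\in S}\|Au\|\Big)\to0.$$

*In particular, if all solutions of (14) are constant, then $\operatorname{dist}(x(t),S_h)\to0$.*

*Proof.* For $u\in S$ and $d=\operatorname{dist}(x,C)$, we have $\frac d{dt}\frac12\|x-u\|^2\le\|Au\|d-\beta d^2$. This proves the claim about bounded $C$.

The set $S_h$ is nonempty by Theorem 4.7, and $A$ maps it to the least-norm element $-p$ of the convex set $A(S)$. Thus

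$$\langle-p,Au+p\rangle\ge0,\qquad\forall u\in S.\tag{15}$$

The set $F=\{y\in C:p\in N_C(y)\}$ is closed and convex, and $S_h=\{y\in F:Ay=-p\}$. The set $\Omega$ is closed, contains $S_h$, and is forward invariant under (14).

**Step 1.** Put $q=\beta(x-P_Cx)=-\dot x-Ax$, so that $q\in N_C(P_Cx)$. If $y$ solves (14), the monotonicity of $A$ and of $N_C$ gives

$$\frac d{dt}\frac12\|x-y\|^2\le\langle p-q,x-y\rangle\le\frac{\langle p-q,q\rangle}\beta\le\frac{\|p\|^2}{4\beta}.\tag{16}$$

Hence $E=\frac12\operatorname{dist}(x,\Omega)^2$ satisfies

$$E(b)-E(a)+\int_a^b\frac{\|q-p\|^2}\beta dt\le-\int_a^b\frac{\langle-p,\dot x+Ax+p\rangle}\beta dt.$$

Suppose that $a_n\to+\infty$ and $\int_{a_n}^{b_n}dt/\beta\le1$. Integration by parts gives $\int_{a_n}^{b_n}\dot x/\beta\,dt\to0$. The rest of the right-hand side has a nonpositive upper limit. This is clear along subsequences where $\int_{a_n}^{b_n}dt/\beta\to0$, and otherwise follows from Lemma 4.2(ii) and (15). Therefore

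$$E(b_n)-E(a_n)+\int_{a_n}^{b_n}\frac{\|q-p\|^2}\beta dt\le o(1).\tag{17}$$

**Step 2.** Choose $b_n\to+\infty$ with $E(b_n)\to\limsup E$, and $a_n$ with $\int_{a_n}^{b_n}dt/\beta=1$. By (17),

$$\eta_n:=\int_{a_n}^{b_n}\frac{\|q-p\|^2}{\beta}\,dt\to0.$$

Take $N_n\to+\infty$ with $N_n\eta_n\to0$ and $N_n\le\beta(a_n)/2$. Since $\beta$ is nondecreasing,

$$\int_{a_n}^{b_n-N_n}\frac{dt}{\beta(t+N_n)}\int_t^{t+N_n}\|q-p\|^2\le N_n\eta_n,\qquad\int_{a_n}^{b_n-N_n}\frac{dt}{\beta(t+N_n)}\ge\frac12 .$$

So there are $t_n\in[a_n,b_n]$ with $\int_{t_n}^{t_n+N_n}\|q-p\|^2\to0$.

Along a subsequence, $x(t_n)$ converges and $q(t_n+\cdot)\to p$ almost everywhere. By the monotonicity of $A$, $x(t_n+\cdot)$ converges locally uniformly to a solution $y$ of $\dot y+Ay+p=0$. Since $x-P_Cx=q/\beta$ and the graph of $N_C$ is closed, $y(t)\in F$ for almost every $t$, and hence for every $t$. Thus $y(0)\in\Omega$ and $E(t_n)\to0$. Applying (17) on $[t_n,b_n]$, we conclude that $\limsup E=0$.

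**Step 3.** By the Baillon-Brézis theorem [5], the mean over $[0,N]$ of a solution of (14) converges, as $N\to+\infty$, to a zero of $A+p$. This zero lies in $F$, hence in $S_h$. By nonexpansiveness, the convergence is uniform for initial values in bounded subsets of $\Omega$.

For fixed $N$, Step 2 and (16) show that, for large $t$, $x(t+\cdot)$ is uniformly close on $[0,N]$ to such a solution. So, given $\epsilon>0$, there is $N$ such that all sufficiently late means of $x$ over intervals of length $N$ lie within $\epsilon$ of $S_h$. The convexity of $\operatorname{dist}(\cdot,S_h)$ completes the proof. □

### 5.2. Bilinear saddle point constraints

Let $K=H$ and $f(x,y)=\langle Bx+b,y-x\rangle$, where $B$ is bounded, linear and monotone, with closed range. Bilinear saddle functions correspond to skew operators $B$. If $B\ne0$ is skew, then $f(\cdot,u)=0$ for $u\in S_f$, so (3) fails for every $\beta$.

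Our results nevertheless apply. Monotonicity gives $\ker B=\ker B^*$, so $B$ restricts to an isomorphism $B_0$ of $(\ker B)^\perp$. For $u\in S$ we have $Au\in(\ker B)^\perp$ and $e_\lambda(u)=(I+\lambda B_0)^{-1}Au$. Hence $(H_6)$ holds, with

$$\alpha=1,\qquad h(u,y)=\langle B_0^{-1}Au,\,Ay-Au\rangle.$$

### 5.3. Examples

In all four examples, $\alpha=1$.

**Example 5.3.** (The third example of [12].) There $\psi=\frac14(x_1+x_2-4)^2$ and $\varphi=(x_1+x_2)^2$. In the coordinates $z=(x_1-x_2)/\sqrt2$, $w=(x_1+x_2-4)/\sqrt2$, we have $\psi=w^2/2$, and $\nabla\varphi$ is the case $k=0$ of the monotone operator

$$A_k(z,w)=(kw,\ 4w+8\sqrt2-kz).$$

For $k=0$ we have $\dot z=0$. So in that particular example the exact limit is $(z(0),0)$ and does not depend on $\beta$.

For $k\neq0$, problem (1) is unchanged and $S=\mathbb R\times\{0\}$, but now $m(z)=\frac12(8\sqrt2-kz)^2$. With $z^*=8\sqrt2/k$, the limit in (6) has first coordinate

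$$z^*+e^{-k^2\tau}\big(z(0)-z^*\big).$$

The distance to $(z^*,0)$ is nonincreasing along trajectories. So if $\tau(\beta)=+\infty$, they all converge to $(z^*,0)$ by Theorem 4.7.

**Example 5.4.** (Dependence on $\beta$ in hierarchical minimization.) Let $K=[-1,1]\times\mathbb R$, with lower-level objective $\psi(z,w)=w^2/(2(2+z))$ and upper-level objective $\varphi(z,w)=-w$. Then $S=[-1,1]\times\{0\}$.

After eliminating $w$, the first coordinate of $J^f_\lambda(z,1)$ is seen to minimize

$$z'\mapsto\frac{\lambda}{2(\lambda+2+z')}+\frac12(z'-z)^2\quad\text{on }[-1,1].$$

Hence $h(z,y)=-\frac12(y-z)$ for $z<1$, while $h(1,y)=0$. So $(H_3)$ fails for $h$, and $M=(-\frac12,0)+N_S$. The hidden flow is

$$T_h(\tau)z=\min(z+\tau/2,\,1).$$

From the starting point $(-1,0)$, the limits in (6) fill the whole of $S$.

**Example 5.5.** (Weaker penalization restores convergence.) In $\mathbb R^3$, take $C=\{x_3=0\}$, $r=2$ and $Ax=(-x_2,\,x_1-x_3,\,x_2)$. Then $S=\Omega=\{0\}$, the semigroup $T_g$ is a rotation, and $\|x(t)\|$ is nonincreasing. If (3) fails, all trajectories converge to $0$ by Theorem 5.2.

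Suppose instead that (3) holds, and let $y$ be an orbit of $T_g$ of radius $1$. Its multiplier has norm at most $1$, so the computation (16) gives $\frac d{dt}\frac12\|x-y\|^2\le1/(4\beta)$. The trajectory that meets $y$ at a sufficiently late time stays within $1/2$ of it, and does not converge. Thus, in this example, all trajectories converge if and only if (3) fails.

**Example 5.6.** (A hidden rotation.) In $\mathbb C^2\simeq\mathbb R^4$, take $A(z,w)=(w,-z)$ and $B(z,w)=(0,iw)$, which corresponds to the saddle function $-w_1w_2$. Then $S=\mathbb C\times\{0\}$, $T_h(\tau)z=e^{i\tau}z$ and $S_h=\{0\}$.

Let $\beta(t)=3+t$ and $x(0)=(1,0)$, so that $|w|\le1$. The function $\zeta=z+iw/\beta$ satisfies

$$\frac d{dt}\big(\beta^{-i}\zeta\big)=(1-i)\,\beta^{-i-2}\,w.$$

The integral of the modulus of the right-hand side is at most $\sqrt2/3<1$. Hence $z(t)=c\,\beta(t)^i+o(1)$ with $c\ne0$, and

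$$\frac1t\int_0^tz=\frac{c\,\beta(t)^i}{1+i}+o(1)$$

has no limit. The weight in Theorem 4.7(1) therefore cannot be removed, even for linear data.

## 6. Conclusion and perspective

Under $(H_1)$–$(H_6)$, the system (2) carries a third monotone problem on the solution set of (1). In the setting of Theorem 4.5, large admissible penalization functions act on the selected solution only through the time $\tau(\beta)$ that they allow for this problem. For distance penalties, condition (3) says exactly that this time is finite.

Three questions remain open here. The first is to treat a multivalued upper level, where the multiplier is no longer a function of the solution. The second is to extend (6) to starting points from which $T_f$ or $T_g$ keeps rotating. The third is to decide whether further levels, acting on still slower time scales, select among the solutions of (HFMI).

## References

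[1] H. Attouch: *Viscosity solutions of minimization problems*, SIAM J. Optim. 6 (1996) 769–806.

[2] H. Attouch, A. Cabot, M.-O. Czarnecki: *Asymptotic behavior of nonautonomous monotone and subgradient evolution equations*, Trans. Amer. Math. Soc. 370 (2018) 755–790.

[3] H. Attouch, R. Cominetti: *A dynamical approach to convex minimization coupling approximation with the steepest descent method*, J. Differential Equations 128 (1996) 519–540.

[4] H. Attouch, M.-O. Czarnecki: *Asymptotic behavior of coupled dynamical systems with multiscale aspects*, J. Differential Equations 248 (2010) 1315–1344.

[5] J.-B. Baillon, H. Brézis: *Une remarque sur le comportement asymptotique des semi-groupes non linéaires*, Houston J. Math. 2 (1976) 5–7.

[6] H. H. Bauschke, P. L. Combettes: *Convex Analysis and Monotone Operator Theory in Hilbert Spaces*, Springer, New York (2011).

[7] Ph. Bénilan: *Équations d'évolution dans un espace de Banach quelconque et applications*, Thèse, Orsay (1972).

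[8] R. I. Boţ, E. Chenchene, E. R. Csetnek, D. A. Hulett: *Fast diagonal methods for hierarchical variational inequalities*, arXiv:2612.45819.

[9] R. I. Boţ, E. Chenchene, D. A. Hulett: *Regularized extragradient method for structured bilevel optimization in continuous and discrete time*, arXiv:2608.29181.

[10] H. Brézis: *Opérateurs Maximaux Monotones et Semi-Groupes de Contractions dans les Espaces de Hilbert*, North-Holland, Amsterdam (1973).

[11] R. E. Bruck: *Asymptotic convergence of nonlinear contraction semigroups in Hilbert space*, J. Funct. Analysis 18 (1975) 15–26.

[12] Z. Chbani, Z. Mazgouri, H. Riahi: *From convergence of dynamical equilibrium systems to bilevel hierarchical Ky Fan minimax inequalities and applications*, Minimax Theory Appl. 4(2) (2019) 231–270.

[13] R. Cominetti, J. Peypouquet, S. Sorin: *Strong asymptotic convergence of evolution equations governed by maximal monotone operators with Tikhonov regularization*, J. Differential Equations 245 (2008) 3753–3763.

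[14] J. Eckstein, B. F. Svaiter: *A family of projective splitting methods for the sum of two maximal monotone operators*, Math. Program. 111 (2008) 173–199.

[15] L. C. Evans: *The perturbed test function method for viscosity solutions of nonlinear PDE*, Proc. Roy. Soc. Edinburgh Sect. A 111 (1989) 359–375.

[16] L. Hatvani, T. Krisztin, V. Totik: *A necessary and sufficient condition for the asymptotic stability of the damped oscillator*, J. Differential Equations 119 (1995) 209–223.

[17] T. G. Kurtz: *A limit theorem for perturbed operator semigroups with applications to random evolutions*, J. Funct. Analysis 12 (1973) 55–67.

[18] C. Miller: *Expansions of the real field with power functions*, Ann. Pure Appl. Logic 68 (1994) 79–94.

[19] S. Qu, M. Staudigl: *Tikhonov regularized exterior penalty dynamics for constrained variational inequalities*, arXiv:2403.13460.
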